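# The Exact Price of Hard Coverage Constraints in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An online conformal predictor that must keep its miscoverage count below $\alpha t$ after every round $t$ has to issue larger sets than the population optimum. Liu (2026) showed that, for a curved coverage–efficiency frontier, the least cumulative excess size over $T$ rounds has order $\log T$, $T^{1/3}$, or $\sqrt T$, according to when it is evaluated. We determine the leading constant in each regime. The constants separate problems that have the same rate. Not knowing the distribution multiplies the terminal price by $4/3$. Not knowing the horizon multiplies the cube-root price by $(27/4)^{1/3}$. Evaluation at a stopping time, in place of a fixed time, multiplies it by about $1.734$, a number determined by $\pi$ and the first zero of the Airy function. We also find the exact tradeoff between terminal and intermediate cost, for which even the attainable order was open. The upper bounds come from one controller that prescribes the distribution of the unused quota at every round.

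## 1 Introduction

Conformal prediction turns a predictive model into sets with a target miscoverage level $\alpha$ (Shafer and Vovk, 2008). In sequential use, each miss may consume a resource, such as a manual review, that becomes available at rate $\alpha$ and cannot be borrowed. The miscoverage count $M_t$ must then satisfy $M_t\le\lfloor\alpha t\rfloor$ at all times. A perfectly calibrated predictor breaks this quota by chance, so some sets must be enlarged.

Liu (2026) defined the price of this constraint and found its order under several evaluation criteria. His upper and lower bounds differ by constant factors. The orders are the same whether or not the distribution is known. The cube-root order is also the same whether or not the horizon is known, and whether the evaluation time is fixed or adaptive. Rates therefore cannot tell whether any of this information has value. We ask: *what exactly does the quota cost, and how does the cost depend on what the calibrator and the evaluator know?*

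There are three obstacles. First, the leading constant should depend only on the frontier near $\alpha$, although every feasible policy must sometimes act far from $\alpha$. Global comparisons with relative entropy lose this constant. Second, a sharp prefix bound needs the mean unused quota at every round, which is smaller than the pathwise bound supplied by a barrier. Third, when the distribution is unknown, we must show that the costs of estimation and control add, although one sequence of thresholds does both jobs.

Our controller starts from the desired distribution of unused quota and derives the miscoverage probabilities that produce it. Its cost is governed by the Fisher information of that distribution. Our lower bounds use slowly varying test functions, which see only the local curvature of the frontier. The contributions are as follows.

- We replace each rate in Liu's main theorem by an asymptotic equality (Theorem 3 and Table 1). The only added hypothesis is that the curvature at $\alpha$ exists. Without it, the same formulas give lower and upper bounds.
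- We prove that ignorance of the horizon, ignorance of the distribution, and adaptive stopping each cost an explicit factor larger than one (Theorems 3 and 4).
- We determine the terminal–prefix tradeoff curve (Corollary 1), and the optimal orders for frontiers with nonquadratic growth (Proposition 1).

**Table 1.** Optimal prices. Here $R_t$ is realized cumulative excess size, $v=\alpha(1-\alpha)$, and the frontier has slope $-\lambda$ and second derivative $2c$ at $\alpha$. The largest zero of the Airy function $\operatorname{Ai}$ is $-a=-2.338\ldots$, and $\sigma_*$ is defined in Section 3.

| Criterion | Liu (2026) | Leading term proved here |
|---|---|---|
| (i) Terminal: $\mathbb ER_T$ | $\Theta(\log T)$ | $3cv\log T$ |
| (i) with unknown distribution | $\Theta(\log T)$ | $4cv\log T$ (local minimax) |
| (ii) Expected prefixes: $\max_{t\le T}\mathbb ER_t$ | $\Theta(T^{1/3})$ | $a\,(4cv^2\lambda^2T/9)^{1/3}$ |
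| (ii′) Adaptive stopping: $\sup_{\tau\le T}\mathbb ER_\tau$ | $\Theta(T^{1/3})$ | $(3\pi^2cv^2\lambda^2T)^{1/3}$ |
| (ii), (ii′) with unknown horizon | $\Theta(T^{1/3})$ | $(27/4)^{1/3}$ times the above |
| (iii) Retrospective: $\mathbb E\max_{t\le T}R_t$ | $\Theta(\sqrt T)$ | $\sigma_*\sqrt{2T/\pi}$ |

## 2 Related Work

**Online conformal prediction under coverage constraints.** Adaptive conformal inference controls long-run miscoverage on arbitrary streams (Gibbs and Candès, 2021). The closest work to ours is Liu (2026), from which we take the model, the cost decomposition, and the empirical-rank procedure. His Corollary 1 bounds the terminal–prefix tradeoff from below up to a constant and leaves its attainability open. Gui, Barber and Ma (2026) impose a two-sided running constraint and obtain minimax orders for disagreement with an exactly calibrated oracle. Neither paper determines leading constants for set size.

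**Control of queues.** Inverse-square relations between control cost and buffer size go back to Berry and Gallager (2002). Kim and Randhawa (2018) study the associated cube-root scale in dynamic pricing through a diffusion analysis. Qu and Varma (2026) bound the stationary tradeoff for general arrival controls within a constant factor. These works concern long-run averages, whereas our criteria constrain every prefix of a finite run.

**Confined random walks.** Several ingredients of our constants are known in probability. The squared Airy density is the stationary law of the Ferrari–Spohn diffusion, which describes a walk above a wall with an area penalty (Ferrari and Spohn, 2005; Ioffe, Shlosman and Velenik, 2015). The constant $\pi^2$ governs confinement to a strip (Mogul'skii, 1974). Strips of width $(T-t)^{1/3}$ and $t^{1/3}$ arise for branching random walks, and the corresponding constants there also have ratio $(27/4)^{1/3}$ (Fang and Zeitouni, 2010; Faraud, Hu and Shi, 2012; Jaffuel, 2012). These results guided our choices, but the proofs below do not use them.

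**Techniques.** Replacing a process by a Markov process with the same marginals is classical (Derman and Strauch, 1966; Gyöngy, 1986). So is the logarithmic transformation behind our test functions (Fleming, 1978). The estimation lower bound uses the van Trees inequality (Gill and Levit, 1995).

## 3 Notation and Problem Setup

**Prediction-set family and online protocol.** We work in Liu's model. Set size is given by a measure $\mu$ on the outcome space, with total mass $B<\infty$. A fixed family $\mathcal C$ of measurable maps $x\mapsto C(x)$ contains the full-set map, the empty-set map, and all threshold maps $\{y:s(x,y)\le\tau\}$ of a fixed score $s$.

**Assumption 1 (Protocol).** The pairs $(X_t,Y_t)$ are i.i.d. with law $D$. Before seeing $(X_t,Y_t)$, the policy chooses $C_t\in\mathcal C$ using earlier pairs and independent random seeds.

Let $\mathcal H_t$ be generated by the pairs and seeds through round $t$.

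**Hard cumulative coverage.** Fix $\alpha\in(0,1)$ and put $v=\alpha(1-\alpha)$. Let $E_t=\mathbf 1\{Y_t\notin C_t(X_t)\}$ and $M_t=\sum_{u\le t}E_u$. The *slack* is $G_t=\alpha t-M_t$. A policy is *feasible* if $G_t\ge0$ throughout its horizon, for every stream and all seeds. A *horizon-free* policy is a single policy that is feasible for all $t$.

**Frontier.** Write $m(C)=\mathbb P\{Y\notin C(X)\}$ and $V(C)=\mathbb E\mu(C(X))$. The frontier $j(q)$ is the infimum of expected size over mixtures of maps in $\mathcal C$ with miscoverage $q$. It is convex and nonincreasing, with $j(1)=0$. For a supporting slope $-\lambda$ at $\alpha$, define
$$\psi(q)=j(q)-j(\alpha)+\lambda(q-\alpha),\qquad g(C)=V(C)-j(\alpha)+\lambda(m(C)-\alpha).$$
Then $0\le\psi(m(C))\le g(C)\le B+\lambda$. Let $F$ be the cdf of the score. Let $C^q$ be the threshold map at $F^{-1}(1-q)$, with $C^0$ full and $C^1$ empty.

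**Assumption 2 (Quadratic growth).** $F$ is continuous, and there are $0<c_-\le c_+<\infty$ such that $\psi(q)\ge c_-(q-\alpha)^2$ and $g(C^q)\le c_+(q-\alpha)^2$ on $[0,1]$.

Assumptions 1 and 2 follow from the hypotheses of Liu's main theorem. They give $\lambda>0$, because $0<\psi(1)=\lambda(1-\alpha)-j(\alpha)$.

**Local constants.** Set
$$\underline c=\liminf_{q\to\alpha}\frac{\psi(q)}{(q-\alpha)^2},\qquad \overline c=\limsup_{q\to\alpha}\frac{g(C^q)}{(q-\alpha)^2}.$$
When these agree, we call the common value $c$ the *curvature*. This happens, with $c=j''(\alpha)/2$, if thresholds attain the frontier near $\alpha$ and $j''(\alpha)$ exists. Liu's continuous and covariate-dependent examples both have this property. Also set
$$\sigma^2(C)=\operatorname{Var}\big(\mu(C(X))+\lambda\mathbf 1\{Y\notin C(X)\}\big),\qquad \sigma_*=\lim_{\delta\downarrow0}\ \inf_{C\in\mathcal C:\,g(C)\le\delta}\sigma(C).$$
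Lemma 4 shows that $\sigma_*>0$. It also shows that $\sigma_*=\sigma(C^\alpha)$ when $\mathcal C$ is closed under unions and intersections, as the threshold family and the family of all measurable maps are.

**Constraint prices.** Let $R_t=\sum_{u\le t}\mu(C_u(X_u))-tj(\alpha)$ and $\mathcal R_t=\mathbb ER_t$. We treat the two cube-root criteria together by writing
$$P_T=\sup_{\tau\le T\text{ admissible}}\mathbb ER_\tau,\qquad \Gamma(c)=(3\omega cv^2\lambda^2)^{1/3}.$$

- For *expected prefixes*, the admissible times are deterministic and $\omega=4a^3/27$.
- For *adaptive stopping*, the admissible times are the $(\mathcal H_t)$-stopping times and $\omega=\pi^2$.

Every statement about $P_T$ holds for both choices. The letter $A$ denotes a finite constant that may change between lines. It may depend on the model and on an accuracy $\epsilon$, but not on $T$, on a budget $P$, or on the policy in a lower bound.

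## 4 Algorithms and Theoretical Guarantees

### 4.1 Excess set-size decomposition

We use the following form of Liu's decomposition. Given $C_t$, the variable $\mu(C_t(X_t))+\lambda E_t$ has mean $j(\alpha)+\lambda\alpha+g(C_t)$. Centering and summing gives
$$R_t=\lambda G_t+\sum_{u\le t}g(C_u)+\Xi_t. \tag{1}$$
Here $\Xi$ is a martingale with bounded increments and predictable variation $\langle\Xi\rangle_t=\sum_{u\le t}\mathbb E[\sigma^2(C_u)\mid\mathcal H_{u-1}]$. Let $p_t=\mathbb P(E_t=1\mid\mathcal H_{t-1})$. For bounded stopping times $\tau$, optional stopping and convexity of $\psi$ give
$$\mathbb ER_\tau=\lambda\mathbb EG_\tau+\mathbb E\sum_{u\le\tau}g(C_u),\qquad \mathbb E[g(C_t)\mid\mathcal H_{t-1}]\ge\psi(p_t). \tag{2}$$

### 4.2 Calibration algorithm

A *profile* is a $C^1$ probability density $\rho$ on $\mathbb R$, supported in some $[0,\bar z]$, with finite Fisher information $I=\int_{\rho>0}\rho'^2/\rho$. Put $\nu=\min\{\alpha,1-\alpha\}/\bar z$. A *schedule* is a sequence $\ell_t\ge0$ with $\ell_0=0$ and $|\ell_t-\ell_{t-1}|\le\nu$.

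For $Z\sim\rho$, consider the auxiliary count
$$N_t=\lfloor\alpha t-\ell_tZ\rfloor .$$
The argument of the floor increases by an amount in $[0,1]$ each round, so $N_t-N_{t-1}\in\{0,1\}$. Following this path directly would require a full or empty set in every round, at linear cost. The controller copies only its one-step transition probabilities, and never samples $Z$.

> **Algorithm 1 (Profile).** Parameters: $\alpha$, a profile, and a schedule. Let $H_t(x)=\mathbb P(\ell_tZ\le x)$. In round $t$:
>
> 1. With $G=G_{t-1}$, compute the request
> $$q_t=\frac{H_t(G+\alpha-1)-H_{t-1}(G-1)}{H_{t-1}(G)-H_{t-1}(G-1)}.$$
> 2. Implement it in one of two ways.
>    - *Population thresholds:* use $C^{q_t}$.
>    - *Empirical ranks* (Liu, 2026, Algorithm 3): round $t(1-q_t)$ at random to an adjacent integer $J_t$, preserving the mean. Use the empty set if $J_t=0$ and the full set if $J_t=t$. Otherwise threshold at the $J_t$-th smallest past score.

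Both implementations satisfy $\mathbb P(E_t=1\mid E_1,\dots,E_{t-1})=q_t$ (Appendix A.1). A request needs three evaluations of a fixed cdf. By comparison, Liu's terminal controller builds a table of order $T^2$ entries.

**Lemma 1 (Feasibility and marginals).** *Profile is well defined and satisfies $0\le G_t<\bar z\ell_t+1$ on every stream. Under Assumption 1 with continuous $F$, $M_t$ has the law of $N_t$. In particular, $\mathbb EG_t\le\ell_t\mathbb EZ+1$.*

*Proof.* We have $\{N_{t-1}\ge k+1\}\subset\{N_t\ge k+1\}\subset\{N_{t-1}\ge k\}$. The request at $M_{t-1}=k$ therefore equals
$$q_t(k)=\mathbb P(N_t=k+1\mid N_{t-1}=k).$$
A transition of probability zero is blocked by a full or empty set. By induction, $M_t$ is always a value that $N_t$ takes with positive probability. The two processes have the same one-step transition probabilities, so their marginals agree by induction. Finally, $\alpha t-N_t\in[\ell_tZ,\ell_tZ+1)$. ∎

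### 4.3 Upper bounds

**Theorem 1 (Upper bounds).** *Suppose Assumptions 1–2 hold. Let $\epsilon>0$ and $\Gamma=\Gamma(\overline c)$. For all large $T$:*

*(i) A profile and schedule depending only on $\alpha,T,\epsilon$ give $\mathcal R_T\le(3+\epsilon)\overline cv\log T$ with population thresholds, and $\mathcal R_T\le(4+\epsilon)\overline cv\log T$ with empirical ranks.*

*(ii) For every $P\ge\Gamma T^{1/3}$, some Profile policy satisfies both*
$$P_T\le(1+\epsilon)P\quad\text{and}\quad\mathcal R_T\le(1+\epsilon)\big\{P-(P^3-\Gamma^3T)^{1/3}\big\}+A\log T.$$

*(iii) A horizon-free Profile policy with parameters depending only on $\alpha$ has $\mathbb E\max_{t\le T}R_t\le(1+\epsilon)\sigma(C^\alpha)\sqrt{2T/\pi}$. A feasible policy that knows $D$ and $T$ achieves this with $\sigma_*$ in place of $\sigma(C^\alpha)$.*

*(iv) Some horizon-free Profile policy has $P_T\le(1+\epsilon)(27/4)^{1/3}\,\Gamma T^{1/3}$.*

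*The Profile policies in (ii)–(iv) may use either implementation.*

*Remark 1.* The terminal, prefix, and stopping criteria call for different profiles. Up to truncation and scaling, they are $z^2e^{-z^2/2}$, $\operatorname{Ai}(z-a)^2$, and $\sin^2(\pi z)$. Appendix B contains the proof.

**Proof sketch.** A round of slowly changing width $\ell$ costs about $cv^2I/(4\ell^2)$. Expected prefixes charge for the mean of the profile, and a stopping time can charge for its maximum. The width $(P^3-\Gamma^3t)^{1/3}/\lambda$ releases slack at the rate at which control cost accumulates. For terminal cost, the width $\sqrt{v\min\{t,T-t\}}$ costs $cv\log T$ while it grows and $2cv\log T$ while it shrinks.

### 4.4 Lower bounds

**Theorem 2 (Lower bounds).** *Suppose Assumptions 1–2 hold. Let $\epsilon\in(0,1)$ and $\Gamma=\Gamma(\underline c)$. Every policy feasible through $T$ satisfies:*

*(i) $\mathcal R_T\ge(3-\epsilon)\underline cv\log T-A$;*

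*(ii) $P_T^3-(P_T-\mathcal R_T)^3\ge(1-\epsilon)\Gamma^3T-A(1+P_T)^2$;*

*(iii) $\mathbb E\max_{t\le T}R_t\ge(1-\epsilon)\sigma_*\sqrt{2T/\pi}-A$.*

*(iv) Moreover, every horizon-free policy has $\limsup_T P_T/T^{1/3}\ge(27/4)^{1/3}\Gamma$.*

*Remark 2.* The policy may know $D$, use its whole history, and choose any map in $\mathcal C$. Appendix C contains the proof.

**Proof sketch.** For a test function $U$ and a large scale $\ell$, the cost of a round plus the drift of $2cvU(G_t/\ell)$ is at least about $cv^2\ell^{-2}(U''-U'^2)$. Approximate solutions of four Riccati equations give the constants $1$, $2$, $a$, and $\pi^2$. The first two sum to the $3$ in (i). The last two show that keeping the slack below $x$, in the sense of the criterion, costs $\omega cv^2/x^2$ per round. Cost already paid reduces the slack that a policy can afford. Integrating this relation gives (ii) and (iv). Part (iii) follows from the invariance principle for $\Xi$.

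### 4.5 Optimal constants

The infima below range over feasible policies that may know $D$ and, except in (iv), $T$.

**Theorem 3 (Optimal constants).** *Suppose Assumptions 1–2 hold and the curvature $c$ exists. As $T\to\infty$,*

*(i) $\inf\mathcal R_T\sim3cv\log T$;*

*(ii) $\inf\max_{t\le T}\mathcal R_t\sim a\,(4cv^2\lambda^2T/9)^{1/3}$ and $\inf\sup_{\tau\le T}\mathbb ER_\tau\sim(3\pi^2cv^2\lambda^2T)^{1/3}$;*

*(iii) $\inf\mathbb E\max_{t\le T}R_t\sim\sigma_*\sqrt{2T/\pi}$;*

*(iv) over horizon-free policies, $\inf\limsup_TP_T/T^{1/3}=(27/4)^{1/3}\,\Gamma(c)$.*

*If the curvature does not exist, (iii) is unchanged, and the other formulas are asymptotic lower bounds with $\underline c$ and asymptotic upper bounds with $\overline c$.*

*Remark 3.* The last sentence recovers all the rates in Theorem 4 of Liu (2026) under its own hypotheses. The ratio of the two prices in (ii) is $(27\pi^2/4)^{1/3}/a\approx1.734$, whatever $D$ and $\alpha$ are.

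**Corollary 1 (Terminal–prefix tradeoff).** *Suppose Assumptions 1–2 hold, the curvature exists, and $\Gamma=\Gamma(c)$. Let $P=P(T)$ satisfy $\liminf P/T^{1/3}>\Gamma$. If $P^2\log T=o(T)$, then*
$$\inf\{\mathcal R_T:\ P_T\le P\}\ \sim\ P-(P^3-\Gamma^3T)^{1/3}.$$
*If $P^2\log T=\Omega(T)$, this infimum is $\Theta(\log T)$.*

For $T^{1/3}\ll P\ll\sqrt{T/\log T}$, the least terminal cost is thus asymptotic to $\Gamma^3T/(3P^2)$. Appendix D deduces both results from Theorems 1 and 2.

### 4.6 Implications beyond the oracle model

**Unknown distribution.** Empirical ranks add $cv\log T$ in Theorem 1(i). Under a smoothness condition, no way of learning thresholds avoids this term, even if $D$ is known to lie in an arbitrarily small neighborhood.

**Theorem 4 (The price of learning).** *Suppose Assumptions 1–2 hold, and let $\epsilon\in(0,1)$.*

*(a) Let $\mathcal C$ consist of the threshold, full-set, and empty-set maps. Suppose that, on a fixed neighborhood of $\alpha$, $q\mapsto\mu(C^q(x))$ is $C^2$ with second derivative bounded uniformly in $x$. Then the curvature $c$ exists. There is a family $\mathcal D\ni D$ of laws satisfying Assumption 2, with densities in $[1-\epsilon,1+\epsilon]$ relative to $D$, such that for all large $T$,*
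$$(4-\epsilon)cv\log T\le\inf_{\text{policies}}\ \sup_{D'\in\mathcal D}\mathcal R_T\le(4+\epsilon)cv\log T,$$
$$\sup_{D'\in\mathcal D}\ \inf_{\text{policies}}\mathcal R_T\le(3+\epsilon)cv\log T.$$
*The policies are feasible, and each law is compared with its own frontier.*

*(b) There are feasible policies that know $T$ but not $D$ and satisfy $\limsup_TP_T/T^{1/3}\le(1+\epsilon)\Gamma(c)$ whenever the curvature exists.*

**Proof sketch.** For (a), place a prior on a parameter that shifts the miscoverage of all thresholds near the target. The squared deviation from $\alpha$ splits into a squared posterior bias and a posterior variance. The quota forces the first to sum to $3v\log T$, and the van Trees inequality forces the second to sum to $v\log T$. For (b), a short pilot run estimates $c/\lambda$. See Appendix E.

**Nonquadratic frontiers.** The same controller handles a kink at the target, or a frontier that is flatter than a parabola.

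**Proposition 1.** *Replace $(q-\alpha)^2$ by $|q-\alpha|^\beta$ in Assumption 2, where $\beta\ge1$. Then $\inf P_T=\Theta(T^{1/(1+\beta)})$. The optimal terminal price is $\Theta(T^{1-\beta/2})$ for $\beta<2$ and $\Theta(1)$ for $\beta>2$. Empirical ranks attain these orders.*

The proof is in Appendix F.

## 5 Comparison with Reported Experiments

We run no new experiments, but the formulas can be compared with the computations in Liu (2026). His continuous model has $\alpha=0.1$, $c=1/4$, $\lambda=1.2$, and $\sigma_*=0.36$.

| Quantity | Leading term | Reported value |
|---|---|---|
| Increase in estimation cost from $T=16{,}380$ to $262{,}144$ | 0.0624 | 0.0623 (Barrier) |
| Expected-prefix optimum, $T=16{,}380$ | 6.47 | 5.66 |
| Horizon-free expected-prefix cost, $T=262{,}144$ | 30.8 | 36.5 (tuned width), 43.9 (Barrier) |
| Retrospective cost, $T=262{,}144$ | 147 | 160 (quota guard), 175 (Barrier) |

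The last two rows compare an asymptotic optimum with particular policies. The second row shows that lower-order terms still matter at these horizons, so the leading terms should not be read as finite-horizon lower bounds.

## 6 Discussion

To first order, the price of a hard quota depends on the distribution only through the slope and curvature of the frontier at the target, and through one variance. The factors for an unknown distribution, an unknown horizon, and adaptive stopping do not depend on the distribution at all.

**Limitations and future work.** We do not identify second-order terms. The horizon-free policy in Theorem 1(iv) is tuned with the scalar $c/\lambda$, and we remove this tuning only when $T$ is known. The learning lower bound is proved for smooth threshold families. Proposition 1 gives orders without constants. Feasibility holds on every stream, but all efficiency statements assume i.i.d. data.

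## A Shared tools

Throughout the proofs $\epsilon$ is small, and a bound with error $O(\epsilon)$ gives the stated bound after rescaling $\epsilon$. Maxima over $t\le T$ include $t=0$. This changes nothing, since the first set is full and so $R_1\ge0$.

### A.1 Empirical ranks

Write $m_t=m(C_t)$. With population thresholds, $m_t=q_t$. With ranks, let $\mathcal G_{t-1}$ be generated by the relative order of the first $t-1$ scores and by the earlier seeds. It determines $E_1,\dots,E_{t-1}$.

Liu (2026, Lemma 2 and its proof) shows the following for continuous $F$ and $\mathcal G_{t-1}$-measurable requests. We have $m_t=1-U_{(J_t)}$, where the $U_{(k)}$ are the order statistics of $t-1$ uniform variables, with $U_{(0)}=0$ and $U_{(t)}=1$. They are independent of $\mathcal G_{t-1}$ and $J_t$, and
$$\mathbb P(E_t=1\mid\mathcal G_{t-1})=\mathbb E[m_t\mid\mathcal G_{t-1}]=q_t,\qquad\operatorname{Var}(m_t\mid\mathcal G_{t-1})\le\frac{q_t(1-q_t)}t+\frac1{t^2}. \tag{3}$$
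The DKW inequality (Massart, 1990) says that an empirical cdf of $n$ points has uniform error above $x$ with probability at most $2e^{-2nx^2}$. Hence
$$\mathbb P(|m_t-q_t|>x+2/t)\le2e^{-2(t-1)x^2}. \tag{4}$$
In both implementations $C_t=C^{m_t}$ almost surely. For a fixed profile and schedule, the law of $m_t$ does not depend on $D$.

### A.2 A one-round inequality

In this subsection, $(E_t)$ is any binary process with $G_t\ge0$ that is adapted to a filtration $(\mathcal F_t)$, and $p_t=\mathbb P(E_t=1\mid\mathcal F_{t-1})$. For $c',\chi_0>0$, let
$$\chi(p)=\min\{c'(p-\alpha)^2,\chi_0\}.$$
Checking the two branches of the minimum gives
$$\chi(p)+z(p-\alpha)\ge-\frac{z^2}{4c'}\qquad(p\in[0,1],\ |z|\le\chi_0). \tag{5}$$
A *test function* is a $U\in C^3[0,\infty)$ for which $U'$, $(1+y^2)U''$, and $U'''$ are bounded. We write $w=U'$.

**Lemma 2.** *For each $\chi$ and test function $U$, there are $\ell_*$ and $A$ with the following property. Let $\ell\ge\ell_*$ and $\ell'$ be $\mathcal F_{t-1}$-measurable, with $e:=\ell/\ell'-1$ satisfying $|e|\le\ell^{-2}$. Then, at $y=G_{t-1}/\ell$,*
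$$\chi(p_t)+2c'v\,\mathbb E[U(G_t/\ell')-U(y)\mid\mathcal F_{t-1}]\ \ge\ \frac{c'v^2}{\ell^2}(w'-w^2)(y)+2c'v\,e\,yw(y)-\frac A{\ell^3}.$$

*Proof.* Put $\xi=\alpha-E_t$, so that $G_t/\ell'=(1+e)(y+\xi/\ell)$. The function $y^2U''$ is bounded and $yw$ is Lipschitz. Taylor's formula therefore gives, uniformly in $y\ge0$,
$$U(G_t/\ell')-U(y)=w(y)\frac\xi\ell+w'(y)\frac{\xi^2}{2\ell^2}+e\,yw(y)+O(\ell^{-3}).$$
The conditional means of $\xi$ and $\xi^2$ are $-(p_t-\alpha)$ and $v+(1-2\alpha)(p_t-\alpha)$. So the left side of the claim equals
$$\chi(p_t)+z(p_t-\alpha)+c'v^2\ell^{-2}w'(y)+2c'v\,e\,yw(y)+O(\ell^{-3}),$$
where $z=-2c'vw(y)/\ell+O(\ell^{-2})$. For large $\ell$ we have $|z|\le\chi_0$, and (5) finishes the proof. ∎

**Lemma 3.** *For each $\epsilon>0$ there is a test function of each of the following types.*

*(a) $w'-w^2-yw\ge1-\epsilon$, $U$ is decreasing, and $yw$ is bounded.*

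*(b) $w'-w^2+yw\ge2-\epsilon$, and $U$ and $yw$ are bounded below.*

*(c) $w'-w^2+y\ge a-\epsilon$.*

*(d) $w'-w^2\ge\pi^2-\epsilon$ on $[0,1]$, and $U$ is bounded.*

*Proof.* On $x>0$, the functions
$$w_0(x)=-\frac1x,\qquad w_0(x)=x-\frac1x,\qquad w_0(x)=-\frac{\operatorname{Ai}'(x-a)}{\operatorname{Ai}(x-a)}$$
satisfy the differential relations in (a), (b), (c) with equality and $\epsilon=0$. The third uses $\operatorname{Ai}''(x)=x\operatorname{Ai}(x)$.

To remove the singularity at zero, take $w(y)=(1-\eta)w_0(y+\eta)$ with $\eta$ small. In (a) and (b), with $k=1$ and $k=2$ respectively, the left side becomes
$$(1-\eta)\{k+\eta(w_0^2\pm w_0)\}\ge(1-\eta)(k-\eta/4).$$
In (c), it is at least $(1-\eta)(w_0'-w_0^2)+y\ge(1-\eta)(a-\eta)$. This completes (a).

In (b) and (c) we must also make $w$ bounded. In both cases $w_0$ increases to infinity. For (c), this follows from $\operatorname{Ai}'(x)^2-x\operatorname{Ai}(x)^2=\int_x^\infty\operatorname{Ai}^2>0$ and the standard asymptotic $w_0(x)\sim\sqrt x$. Multiply $w'$ by a smooth cutoff that falls from one to zero on $[y_0,y_0+1]$, keeping $w(0)$ fixed. For $y\ge y_0$, the new function has $w'\ge0$ and $0<w(y_0)\le w(y)\le(1-\eta)w_0(y+\eta)$.

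On this range, the left side of (b) is at least $w(y)\{y-w(y)\}\ge w(y_0)\eta(y-1)$. The left side of (c) is at least $y-(1-\eta)^2w_0(y+\eta)^2$. Both exceed the required values when $y_0$ is large.

For (d), take $U(y)=-\log\cos(k(y-\frac12))$ on $[0,1]$ with $k^2=\pi^2-\epsilon$, and extend it smoothly with compact support. ∎

### A.3 The martingale term

We use the martingale invariance principle in the following form (Durrett and Resnick, 1978). Consider a sequence of martingales, indexed by $T$, that start at zero, have uniformly bounded increments, and have $\langle\Xi\rangle_\infty=\infty$. Let $\tau(u)=\inf\{t:\langle\Xi\rangle_t\ge uT\}$. Then $\Xi_{\tau(\cdot)}/\sqrt T$ converges weakly to standard Brownian motion.

We extend our martingales beyond $T$ by independent signs. Doob's $L^2$ inequality gives uniform integrability of the normalized maxima, and the Brownian maximum on $[0,u]$ has mean $\sqrt{2u/\pi}$. Thus, for $u>0$,
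$$\begin{aligned}\mathbb P(\langle\Xi\rangle_T\ge uT)\to1&\ \Longrightarrow\ \liminf T^{-1/2}\,\mathbb E\max_{t\le T}\Xi_t\ge\sqrt{2u/\pi},\\ \mathbb P(\langle\Xi\rangle_T<uT)\to1&\ \Longrightarrow\ \limsup T^{-1/2}\,\mathbb E\max_{t\le T}\Xi_t\le\sqrt{2u/\pi}.\end{aligned} \tag{6}$$

**Lemma 4.** *Under Assumption 2, $\sigma_*^2\ge\alpha\psi(1)^2$ and $|\sigma^2(C^q)-\sigma^2(C^\alpha)|\le A|q-\alpha|$. If $\mathcal C$ is closed under pointwise unions and intersections of pairs, then $\sigma_*=\sigma(C^\alpha)$.*

*Proof.* Quadratic lower growth gives
$$|m(C)-\alpha|+|V(C)-j(\alpha)|\le A\sqrt{g(C)}\qquad(C\in\mathcal C).$$
On a miss, the variable defining $\sigma(C)$ is at least $\lambda$, so it exceeds its mean by at least $\psi(1)-g(C)$. Letting $g(C)\to0$ proves the first claim.

Suppose $C^\cup=C\cup C^\alpha$ and $C^\cap=C\cap C^\alpha$ lie in $\mathcal C$. This is automatic when $C$ is a threshold map. Since $g(C^\alpha)=0$, additivity gives $g(C^\cup)+g(C^\cap)=g(C)$, and both terms are nonnegative. The bounded variables defining $\sigma(C)$ and $\sigma(C^\alpha)$ then differ in $L^1$ by at most
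$$V(C^\cup)-V(C^\cap)+\lambda\{m(C^\cap)-m(C^\cup)\}\le A\sqrt{g(C)}.$$
The other two claims follow. ∎

## B Proof of Theorem 1

### B.1 The cost of one round

Fix a profile. Put $d_t=\ell_{t-1}(\ell_t-\ell_{t-1})$ and
$$\mathcal E(d)=\mathbb E\Big(dZ+\frac v2\frac{\rho'(Z)}{\rho(Z)}\Big)^2=d^2\,\mathbb EZ^2-dv+\frac{v^2I}4 .$$
The last equality uses $\int z\rho'(z)\,dz=-1$.

**Lemma 5.** *If $\ell=\ell_{t-1}$ is large and $|d_t|\le1$, then*
$$\ell\,|q_t(N_{t-1})-\alpha|\le A+\mathbb E\big[\,|\rho'/\rho|(Z)\ \big|\ N_{t-1}\big]. \tag{7}$$
*Along any sequence of schedules and rounds with $\ell\to\infty$, $|d_t|\le1$, and $d_t\to d$,*
$$\ell\,(q_t(N_{t-1})-\alpha)\to-dZ-\frac v2\frac{\rho'(Z)}{\rho(Z)}\quad\text{in }L^2 .$$

*Proof.* Let $h=1/\ell$. The event $N_{t-1}=k$ says that $Z\in J=(y,y+h]$, where $y=(\alpha(t-1)-k-1)h$. On this event, $N_t=k+1$ exactly when $\ell_tZ\le\ell y+\alpha$. Equivalently, $Z\le y+\vartheta h$, where
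$$\vartheta=\frac{\alpha-d_thy}{1+d_th^2}=\alpha-d_thy+O(h^2).$$
This is uniform over cells $J$ that meet the support. In particular $\vartheta\in(0,1)$ for large $\ell$, and
$$q_t(k)-\vartheta=\frac{\int_y^{y+\vartheta h}\rho-\vartheta\int_J\rho}{\int_J\rho}.$$
On $J$, the density differs from its average by at most $\int_J|\rho'|$. The numerator is therefore at most $h\int_J|\rho'|$ in absolute value. Since $\rho'=0$ wherever $\rho=0$, this proves (7).

By uniform continuity of $\rho'$, the numerator equals $-\frac12\vartheta(1-\vartheta)h^2\rho'(y)+o(h^2)$. The denominator equals $h(\rho(Z)+o(1))$. This gives the stated limit at every $Z$ with $\rho(Z)>0$. The squares of the conditional expectations of a fixed $L^2$ variable are uniformly integrable, so (7) upgrades the convergence to $L^2$. ∎

For constants $c',\delta,A_0>0$, let
$$\bar g(q)=c'(q-\alpha)^2+A_0\mathbf 1\{|q-\alpha|>\delta\}.$$
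Let $\iota=0$ for population thresholds and $\iota=1$ for ranks.

**Lemma 6.** *Given a profile, $\bar g$, and $\epsilon$, there is $\ell_*$ such that, for every schedule, each round with $\ell_{t-1}\ge\ell_*$ and $|d_t|\le1$ satisfies*
$$\mathbb E\bar g(m_t)\le c'\,\frac{\mathcal E(d_t)+\epsilon}{\ell_{t-1}^2}+\iota\,c'\,\frac{v+\epsilon}t .$$

*Proof.* Otherwise the bound fails along a sequence with $\ell=\ell_{t-1}\to\infty$ and $d_t\to d$. Then $t\to\infty$, because $\ell\le\nu t$. By Lemmas 1 and 5,
$$\mathbb E(q_t-\alpha)^2=(\mathcal E(d)+o(1))\ell^{-2},\qquad\mathbb P(|q_t-\alpha|>\delta/2)=o(\ell^{-2}).$$
The second estimate uses uniform integrability of $\ell^2(q_t-\alpha)^2$. By (3),
$$\mathbb E(m_t-\alpha)^2\le\mathbb E(q_t-\alpha)^2+\iota(v+o(1))/t.$$
By (4), $\mathbb P(|m_t-q_t|>\delta/2)=\iota\cdot o(1/t)$. So the bound holds eventually along the sequence, a contradiction. ∎

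For the rest of this appendix, take $c'=(1+\epsilon)\overline c$ and $A_0=B+\lambda$. Choose $\delta$ so that $g(C^q)\le\bar g(q)$ for all $q$. Then $g(C_t)\le\bar g(m_t)$.

### B.2 Three profiles

Let $\rho=\varphi^2$ on $[0,\infty)$, where $\varphi$ is smooth, $\varphi(0)=0$, and $\varphi,\varphi'$ decay exponentially. Then $I=4\int\varphi'^2$. Multiplying $\varphi$ by a distant smooth cutoff and renormalizing gives a profile. This changes $I$, $\mathbb EZ$, and $\mathbb EZ^2$ by arbitrarily little.

*Terminal profile.* For $\rho\propto z^2e^{-z^2/2}$, we have $\mathbb EZ^2=3$, $\mathbb EZ^{-2}=1$, and $I=\mathbb E(2/Z-Z)^2=3$. After truncation,
$$\mathcal E(v/2)\le(1+\epsilon)v^2,\qquad\mathcal E(-v/2)\le(2+\epsilon)v^2. \tag{8}$$

*Prefix profile.* Let $\varphi\propto\operatorname{Ai}(z-a)$ with $\int_0^\infty\varphi^2=1$. The equation $\varphi''=(z-a)\varphi$ gives $\int\varphi'^2+\mathbb EZ=a$. It also gives $(\varphi'^2-(z-a)\varphi^2)'=-\varphi^2$. Multiplying the latter by $z$ and integrating by parts yields $\mathbb EZ=2\int\varphi'^2$. Hence $\mathbb EZ=2a/3$ and $I/4=a/3$.

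The product $I\,(\mathbb EZ)^2/4=4a^3/27$ is invariant under scaling. After truncating and rescaling, we have $\mathbb EZ=1$ and $I/4\le(1+\epsilon)\,4a^3/27$.

*Stopping profile.* The density $2\sin^2(\pi z)$ on $[0,1]$ has $\bar z=1$ and $I/4=\pi^2$.

In the last two cases, $\mathcal E(0)\le(1+\epsilon)\omega v^2$. By Lemma 1, every bounded admissible time for the corresponding criterion satisfies
$$\mathbb EG_\tau\le\mathbb E\ell_\tau+1. \tag{9}$$

### B.3 Terminal cost: part (i)

Let $f_\gamma(x)=\min\{\nu x,\sqrt{\gamma x}\}$. This function is $\nu$-Lipschitz, and its square is $2\gamma$-Lipschitz. Use the terminal profile with $\ell_t=f_v(\min\{t,T-t\})$.

Discard a bounded number of rounds at the two ends and at the midpoint. They cost $O(1)$. In the remaining rounds, $d_t$ is as close as we wish to $v/2$ in the first half and to $-v/2$ in the second. Each half has $\sum\ell_{t-1}^{-2}=v^{-1}\log T+O(1)$. Lemma 6 and (8) give
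$$\sum_{t\le T}\mathbb E\bar g(m_t)\le(3+\iota+O(\epsilon))\,c'v\log T+A. \tag{10}$$
Since $\ell_T=0$, we have $G_T<1$. Now (2) proves (i).

### B.4 Cube-root criteria: parts (ii) and (iv)

Use the prefix or stopping profile, and put $K=\omega\overline cv^2=\Gamma^3/(3\lambda^2)$. Choose $0<\gamma\le\min\{\nu,1/2\}$ so that $\mathcal E(d)\le\mathcal E(0)+\epsilon$ for $|d|\le2\gamma$.

Suppose $L_t\ge1$ and $|L_t^2-L_{t-1}^2|\le\gamma$. Then
$$\ell_t=\min\{L_t,\ f_\gamma(t),\ f_\gamma(T-t)\}$$
is a schedule with $|d_t|\le|\ell_t^2-\ell_{t-1}^2|\le2\gamma$. Bound $\ell_t^{-2}$ by the sum of the three inverse squares. For $t\le T$, Lemma 6 gives
$$\sum_{u\le t}\mathbb E\bar g(m_u)\le(1+O(\epsilon))K\sum_{0\le u<t}L_u^{-2}+A\log(T+1)+A\,\#\{u<T:L_u<\ell_*\}. \tag{11}$$
This also holds if $f_\gamma(T-t)$ is omitted from the minimum.

**Known horizon.** Take
$$L_t=\lambda^{-1}\big(P^3-\Gamma^3(t-\sqrt T)\big)^{1/3}.$$
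Uniformly in $P\ge\Gamma T^{1/3}$ and $t\le T$, we have $L_t\ge\Gamma T^{1/6}/\lambda$ and $|L_t^2-L_{t-1}^2|=O(T^{-1/6})$. So for large $T$, (11) applies and its last term vanishes.

As a function of real $t$, the width satisfies $-\lambda\,dL_t/dt=KL_t^{-2}$. Therefore
$$KL_{u-1}^{-2}\le\lambda(L_{u-1}-L_u)\le KL_u^{-2},$$
and (11) becomes
$$\sum_{u\le t}\mathbb E\bar g(m_u)\le(1+O(\epsilon))\lambda(L_0-L_t)+A\log T. \tag{12}$$
Concavity of the cube root gives $\lambda(L_0-L_T)\le P-(P^3-\Gamma^3T)^{1/3}$. Together with $G_T<1$, this proves the bound on $\mathcal R_T$.

For expected prefixes, (2), (9), and (12) give $\mathcal R_t\le(1+O(\epsilon))\lambda L_0+A\log T$. Since $\lambda L_0\le P+\Gamma T^{1/6}$, the bound on $P_T$ follows.

For a stopping time $\tau\le T$, we subtract a lower bound on the cost paid after $\tau$. Jensen's inequality gives $\mathbb E[\bar g(m_u)\mid\mathcal H_{u-1}]\ge\overline c(p_u-\alpha)^2$. Apply Lemma 2 with curvature $\overline c$, test function (d), $\ell=L_{u-1}+1$, and $\ell'=L_u+1$. Here $y\in[0,1]$ by Lemma 1, and $e=O(\ell^{-3})$.

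Multiply by $\mathbf 1\{u>\tau\}$, which is $\mathcal H_{u-1}$-measurable, and sum. The increments of the bounded function $U$ telescope, so
$$\mathbb E\sum_{\tau<u\le T}\bar g(m_u)\ge(1-O(\epsilon))\lambda\,\mathbb E(L_\tau-L_T)-A.$$
Subtract this from (12) at $t=T$ and add $\lambda\mathbb EG_\tau\le\lambda(\mathbb EL_\tau+1)$. We obtain $\mathbb ER_\tau\le(1+O(\epsilon))\lambda L_0+A\log T$, uniformly in $\tau$. This proves (ii).

**Unknown horizon.** Omit $f_\gamma(T-t)$, and take $L_t=2^{1/3}(\Gamma/\lambda)(t+t_0)^{1/3}$ with $t_0$ a large constant. Since $L_t$ increases, (2), (9), and (11) give
$$P_T\le\lambda(L_T+1)+\sum_{u\le T}\mathbb E\bar g(m_u)\le\big(2^{1/3}+2^{-2/3}+O(\epsilon)\big)\Gamma T^{1/3}+A\log T.$$
Finally, $2^{1/3}+2^{-2/3}=(27/4)^{1/3}$. This proves (iv).

### B.5 Retrospective cost: part (iii)

Use the stopping profile with $\ell_t=\min\{\nu t,t^{1/3}\}$. Lemmas 1 and 6 give $G_t<t^{1/3}+1$ and $\sum_{t\le T}\mathbb E\bar g(m_t)=O(T^{1/3})$. By (1),
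$$\mathbb E\max_{t\le T}R_t\le\mathbb E\max_{t\le T}\Xi_t+O(T^{1/3}). \tag{13}$$
Lemma 4 and Cauchy–Schwarz give $\langle\Xi\rangle_T/T\to\sigma^2(C^\alpha)$ in $L^1$. Now (6) proves the first claim.

For the second claim, choose $C_*\in\mathcal C$ with $g(C_*)\le1/T$ and $\sigma^2(C_*)\le\sigma_*^2+\epsilon$. Then $m(C_*)=\alpha+O(T^{-1/2})$. Given the request $q_t$, solve
$$(1-\epsilon)m(C_*)+\epsilon q'=q_t.$$
If $q'\in(0,1)$, use $C_*$ with probability $1-\epsilon$ and $C^{q'}$ otherwise. If $q'\notin(0,1)$, use $C^{q_t}$.

The miscoverage probability is still $q_t$, and requests $0$ and $1$ still use the full and empty sets. So Lemma 1 remains valid. The conditional mean of $g(C_t)$ is at most $A\{(q_t-\alpha)^2+1/T\}$, so (13) also remains valid. The expected number of rounds with $q'\notin(0,1)$ is $O(T^{1/3})$. Hence $\langle\Xi\rangle_T/T\le\sigma_*^2+O(\epsilon)$ with probability tending to one, and (6) applies. ∎

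## C Proof of Theorem 2

Lemmas 7 and 8 hold in the general setting of Appendix A.2.

**Lemma 7 (Terminal cost of a feasible path).** *For all $\lambda',\epsilon>0$,*
$$\lambda'\,\mathbb EG_T+\mathbb E\sum_{t\le T}\chi(p_t)\ge(3-2\epsilon)c'v\log T-A.$$

*Proof.* Let $n=\lfloor T/2\rfloor$, and let $t_0$ be a large constant.

For $t\le n$, apply Lemma 2 with test function (a), $k=t-1+t_0$, $\ell=\sqrt{vk}$, and $\ell'=\sqrt{v(k+1)}$. Then $e=-1/(2k)+O(k^{-2})$. Since $yw$ is bounded, the right side is at least $(1-\epsilon)c'v/k-Ak^{-3/2}$. The increments of $U$ telescope to a nonpositive number, because $G_0=0$ and $U$ decreases. Thus
$$\mathbb E\sum_{t\le n}\chi(p_t)\ge(1-\epsilon)c'v\log T-A.$$

For $t>n$, use test function (b), $k=T-t+1+t_0$, $\ell=\sqrt{vk}$, and $\ell'=\sqrt{v(k-1)}$. Now $0\le e-1/(2k)=O(k^{-2})$. Since $yw$ is bounded below, the right side is at least $(2-\epsilon)c'v/k-Ak^{-3/2}$. Since $U$ is bounded below, summing gives
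$$\mathbb E\sum_{n<t\le T}\chi(p_t)+2c'v\,\mathbb EU\big(G_T/\sqrt{vt_0}\big)\ge(2-\epsilon)c'v\log T-A.$$
The function $U$ is Lipschitz. For large $t_0$, the second term is therefore at most $A+\lambda'\mathbb EG_T$. Add the two halves. ∎

**Lemma 8 (Cost of limited slack).** *For each $\epsilon$ there are $x_*$ and $A$ with the following property. If $x\ge x_*$ and $\mathbb EG_\tau\le x$ for all admissible $\tau\in[s,s+n]$, then*
$$\mathbb E\sum_{t=s+1}^{s+n}\chi(p_t)\ge(1-\epsilon)\frac{\omega c'v^2n}{x^2}-A.$$

*Proof.* **Deterministic times.** Apply Lemma 2 with test function (c) and $\ell=\ell'=3x/(2a)$. Then $\mathbb Ey\le2a/3$ in every round. The expected right side is at least
$$\frac{c'v^2}{\ell^2}\Big(\frac a3-\epsilon\Big)-\frac A{\ell^3}\ge(1-O(\epsilon))\frac{4a^3}{27}\,\frac{c'v^2}{x^2}$$
for large $x$. The two boundary terms have bounded expectation, because $|U(y)|\le A(1+y)$.

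**Stopping times.** The hypothesis does not confine $G$ to a fixed strip. We confine it to a random strip whose width rarely changes. Let
$$\Lambda_t=\epsilon x+\operatorname*{ess\,sup}_{t\le\tau\le s+n}\mathbb E[G_\tau\mid\mathcal F_t].$$
This shifted Snell envelope is a supermartingale. It satisfies $\Lambda_t\ge G_t+\epsilon x$ and $\mathbb E\Lambda_t\le(1+\epsilon)x$.

Put $\tau_0=s$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $\Lambda_t/\Lambda_{\tau_k}$ exits $[(1+\epsilon)^{-1},1+\epsilon]$, capped at $s+n$. Apply the identity
$$\sqrt{z'}=\sqrt z+\frac{z'-z}{2\sqrt z}-\frac{\sqrt z}2\Big(\sqrt{z'/z}-1\Big)^2$$
with $z=\Lambda_{\tau_k}$ and $z'=\Lambda_{\tau_{k+1}}$. The middle term has nonpositive mean by optional sampling. At an exit, the subtracted term is at least $\epsilon^2\sqrt{\epsilon x}/32$. Sum over $k$ and use $\mathbb E\sqrt{\Lambda_s}\le\sqrt{(1+\epsilon)x}$. The expected number of exits is then bounded by a constant depending only on $\epsilon$.

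For $\tau_k<t\le\tau_{k+1}$, apply Lemma 2 with test function (d) and the predictable scale $\ell=\ell'=(1+\epsilon)\Lambda_{\tau_k}$. We have
$$\max\{G_{t-1},\epsilon x\}\le\ell\le(1+\epsilon)^2\Lambda_{t-1}.$$
For large $x$, the right side in Lemma 2 is thus at least $(\pi^2-2\epsilon)c'v^2\ell^{-2}$. Jensen's inequality gives $\mathbb E\ell^{-2}\ge(1+\epsilon)^{-6}x^{-2}$. The increments of $U$ sum to at most $2\|U\|_\infty$ on each block, so their total has expectation at most $A$. ∎

**Proof of Theorem 2.** Take $c'=(1-\epsilon)\underline c$. By Assumption 2, $\psi\ge\chi$ for some $\chi_0>0$. Put $Q_t=\mathbb E\sum_{u\le t}\chi(p_u)$. By (2), every admissible $\tau\in[s,T]$ satisfies
$$\lambda\mathbb EG_\tau+Q_s\le\mathbb ER_\tau\le P_T. \tag{14}$$

**(i)** Take $s=\tau=T$ in (14) and apply Lemma 7.

**(ii)** Let $y_s=P_T+y_*-Q_s$, where $y_*\ge1$ is a large constant. This sequence is nonincreasing and at least $y_*$. By (14), Lemma 8 applies from time $s$ with $x=y_s/\lambda$. For $s+n\le T$, it gives
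$$y_s-y_{s+n}\ge(1-2\epsilon)\frac{\Gamma^3n}{3y_s^2}-A.$$
Choose $n=\lceil\kappa y_s^2\rceil$, where $\kappa=3A/(\epsilon\Gamma^3)$ does not depend on $y_*$. The decrease is then at least $b:=(1-3\epsilon)\Gamma^3n/(3y_s^2)$. For large $y_*$, we have $b\le\Gamma^3(\kappa+1)/3\le\epsilon y_s$. Hence
$$y_s^3-y_{s+n}^3\ge y_s^3-(y_s-b)^3\ge3(1-\epsilon)y_s^2b\ge(1-4\epsilon)\Gamma^3n.$$
Starting from $s=0$, consecutive windows of this form cover all but at most $\kappa y_0^2+1$ rounds. Also $y_0=P_T+y_*$ and $y_T\ge P_T-\mathcal R_T\ge0$. Summing gives
$$(P_T+y_*)^3-(P_T-\mathcal R_T)^3\ge(1-4\epsilon)\Gamma^3\big(T-\kappa(P_T+y_*)^2-1\big).$$
Expanding the first cube proves (ii).

**(iii)** It suffices to bound the lower limit along any sequence of horizons and policies with $\mathbb E\max_{t\le T}R_t=O(\sqrt T)$. For such a sequence, (2) gives $\sum_{t\le T}\mathbb Eg(C_t)=O(\sqrt T)$. The definition of $\sigma_*$ gives
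$$\sigma^2(C)\ge\sigma_*^2-\epsilon-Ag(C)\qquad(C\in\mathcal C).$$
Markov's inequality then shows that $\langle\Xi\rangle_T\ge(\sigma_*^2-2\epsilon)T$ with probability tending to one. Since $R_t\ge\Xi_t$ by (1), the claim follows from (6).

**(iv)** Suppose $\Gamma'=\limsup P_T/T^{1/3}$ is finite. Let $\zeta=\liminf_k Q_{k^4}/k^{4/3}$, so that $0\le\zeta\le\Gamma'$. For large $k$, (14) with horizon $(k+1)^4$ gives
$$\lambda\mathbb EG_\tau\le(\Gamma'-\zeta+\epsilon)k^{4/3}$$
for all admissible $\tau\in[k^4,(k+1)^4]$. This window has length at least $4k^3$, so Lemma 8 gives
$$Q_{(k+1)^4}-Q_{k^4}\ge\frac{(1-2\epsilon)\Gamma^3}{(\Gamma'-\zeta+\epsilon)^2}\cdot\frac43k^{1/3}-A.$$
Summing over $k$ and letting $\epsilon\to0$ yields $\zeta(\Gamma'-\zeta)^2\ge\Gamma^3$. The left side is at most $4\Gamma'^3/27$ on $[0,\Gamma']$. This proves (iv). ∎

## D Proof of Theorem 3 and Corollary 1

Since $0\le\mathcal R_T\le P_T$, Theorem 2(ii) gives
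$$P_T^3+A(1+P_T)^2\ge(1-\epsilon)\Gamma(\underline c)^3T.$$
Hence $\liminf_T\inf P_T/T^{1/3}\ge\Gamma(\underline c)$. Theorem 1(ii) with $P=\Gamma(\overline c)T^{1/3}$ gives the corresponding upper bound. Substituting the two values of $\omega$ proves Theorem 3(ii). Parts (i), (iii), and (iv) follow from the same-numbered parts of Theorems 1 and 2 as $\epsilon\to0$.

For the corollary, let $r=P-(P^3-\Gamma^3T)^{1/3}$. Since $\Gamma^3T/P^3$ stays bounded away from one, we have $r\asymp T/P^2$. Moreover, changing $P$ or $\Gamma$ by a factor $1+O(\epsilon)$ changes $r$ by such a factor.

Suppose $P^2\log T=o(T)$, so that $\log T=o(r)$. Theorem 1(ii) with budget $P/(1+\epsilon)$ gives $P_T\le P$ and $\mathcal R_T\le(1+O(\epsilon))r$.

Conversely, $x^3-(x-\mathcal R_T)^3$ is nondecreasing for $x\ge\mathcal R_T$. If $P_T\le P$, then Theorem 2(ii) gives $P^3-(P-\mathcal R_T)^3\ge(1-2\epsilon)\Gamma^3T$ for large $T$. Thus $\mathcal R_T\ge(1-O(\epsilon))r$.

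If $P^2\log T=\Omega(T)$, then $r=O(\log T)$. Theorems 1(ii) and 2(i) give the last claim. ∎

## E Proof of Theorem 4

### E.1 Part (a)

**The family.** Let $u=1-F(s(x,y))$, which is uniform under $D$. The tent function $\min\{u/\alpha,(1-u)/(1-\alpha)\}$ has squared derivative integrating to $1/v$. By flattening its top and smoothing, choose $\Phi\in C^\infty[0,1]$ with
$$\Phi(0)=\Phi(1)=0,\qquad\Phi=1\text{ near }\alpha,\qquad\int_0^1\Phi'^2\le\frac{1+\epsilon}v .$$
For $|\theta|\le\theta_0$, let $D_\theta$ have density $1+\theta\Phi'(u)$ relative to $D$. We take $\theta_0$ small enough for each requirement below, including the density bound in the theorem.

A map $C\in\mathcal C$ with $m(C)=r$ misses on $\{u<r\}$, up to a null set. Its miscoverage under $D_\theta$ is therefore $m_\theta(C)=r+\theta\Phi(r)$.

**Its geometry.** Let $V_\theta$ denote expected size under $D_\theta$, and let $h_\theta(r)=V_\theta(C^r)$. By the smoothness hypothesis, $h_\theta$ is $C^2$ near $\alpha$ and converges to $h_0$ in $C^2$ as $\theta\to0$. Assumption 2 gives $h_0(\alpha)=j(\alpha)$ and $h_0'(\alpha)=-\lambda$. Put $c=h_0''(\alpha)/2$, which equals $\overline c$. Define $\lambda_\theta=-h_\theta'(\alpha-\theta)$ and
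$$g_\theta(C)=V_\theta(C)-h_\theta(\alpha-\theta)+\lambda_\theta(m_\theta(C)-\alpha).$$
Choose $\delta$ so that $\Phi=1$ and $|h_0''-2c|\le\epsilon c$ on $[\alpha-\delta,\alpha+\delta]$. For small $\theta_0$, we have $\lambda_\theta\in[\lambda/2,2\lambda]$. With $c'=(1-\epsilon)c$ and $r=m(C)$, we also have
$$g_\theta(C)\ge\begin{cases}c'(r+\theta-\alpha)^2,&|r-\alpha|\le\delta,\\ c_-\delta^2/2,&|r-\alpha|>\delta.\end{cases} \tag{15}$$
The first line follows from $C\supseteq C^r$ and Taylor's formula at $\alpha-\theta$. The second follows from $g_\theta=g+O(\theta_0)$, uniformly on $\mathcal C$.

Thus $g_\theta\ge0$, with equality at $C^{\alpha-\theta}$, whose miscoverage under $D_\theta$ is $\alpha$. It follows that $h_\theta(\alpha-\theta)$ is the benchmark for $D_\theta$, that $-\lambda_\theta$ is a supporting slope, and that (2) holds with $g_\theta$ and $\lambda_\theta$. Taylor's formula also gives
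$$g_\theta(C^r)\le(1+\epsilon)c\,(m_\theta(C^r)-\alpha)^2+(B+2\lambda)\mathbf 1\{|m_\theta(C^r)-\alpha|>\delta/2\}. \tag{16}$$
By (15), $g_\theta(C)$ is at least a positive multiple of $(m_\theta(C)-\alpha)^2$. With Jensen's inequality and (16), this verifies Assumption 2 for $D_\theta$.

Define $\chi$ with this $c'$ and $\chi_0=c_-\delta^2/4$. At $\theta=0$, (15) and (5) give $g(C)\ge z(m(C)-\alpha)-z^2/(4c')$ for $|z|\le\chi_0$. Average over a mixture with miscoverage $q$ near $\alpha$, and take $z=2c'(q-\alpha)$. This shows $\underline c\ge c'$. Since $\epsilon$ is arbitrary, $\underline c=\overline c=c$.

**Upper bounds.** The right side of (16) is one function $\bar g$ of the miscoverage, the same for all $\theta$. The law of $m_t$ under Profile does not depend on $\theta$. So (10) holds uniformly over the family. Its cases $\iota=1$ and $\iota=0$ give the two upper bounds.

**Lower bound.** Give $\theta$ the prior density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$, whose Fisher information is $\pi^2/\theta_0^2$. Fix a feasible policy and work under the joint law. Let $\mathcal F_{t-1}$ be generated by $\mathcal H_{t-1}$ and the seed of round $t$. Then $r_t=m(C_t)$ is $\mathcal F_{t-1}$-measurable, and
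$$p_t:=\mathbb P(E_t=1\mid\mathcal F_{t-1})=r_t+\Phi(r_t)\,\mathbb E[\theta\mid\mathcal F_{t-1}].$$
Let $\Sigma_t=\operatorname{Var}(\theta\mid\mathcal F_{t-1})\le\theta_0^2$, and require $c\theta_0^2\le\chi_0$. Then
$$\mathbb E[g_\theta(C_t)\mid\mathcal F_{t-1}]\ge\chi(p_t)+c'\Sigma_t .$$
Indeed, if $|r_t-\alpha|\le\delta$, then (15) bounds the left side below by $c'\{(p_t-\alpha)^2+\Sigma_t\}$. Otherwise it bounds the left side below by $2\chi_0$.

By (2), the prior average of $\mathcal R_T$ is at least
$$\frac\lambda2\,\mathbb EG_T+\mathbb E\sum_{t\le T}\chi(p_t)+c'\sum_{t\le T}\mathbb E\Sigma_t .$$
The quota holds under the joint law. By Lemma 7, the first two terms sum to at least $(3-2\epsilon)c'v\log T-A$.

For the third term we use the van Trees inequality (Gill and Levit, 1995). Suppose an absolutely continuous prior vanishes at its endpoints and has Fisher information $I_0$. Suppose also that each of $n$ conditionally i.i.d. observations from a smooth model has Fisher information at most $I_1$. Then every estimator has Bayes mean squared error at least $1/(nI_1+I_0)$.

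Here one observation has information $\int\Phi'^2/(1+\theta\Phi')\le(1+2\epsilon)/v$ for small $\theta_0$, and the seeds carry none. Thus
$$\mathbb E\Sigma_t\ge\frac1{(t-1)(1+2\epsilon)/v+\pi^2/\theta_0^2}.$$
The third term is therefore at least $(1-2\epsilon)c'v\log T-A$. The total is at least $(4-O(\epsilon))cv\log T-A$, and the supremum over $\theta$ is no smaller than the prior average. ∎

### E.2 Part (b)

Take $P=\Gamma T^{1/3}$ in Appendix B.4 and use ranks. The policy depends on $D$ only through the factor $\Gamma/\lambda=(3\omega v^2c/\lambda)^{1/3}$ in $L_t=(\Gamma/\lambda)(T+\sqrt T-t)^{1/3}$.

Issue the full set for $n=2\lfloor T^{1/4}\rfloor$ rounds, at cost $o(T^{1/3})$. Use the first half of these observations to choose empirical-quantile thresholds for the levels $\alpha$ and $\alpha\pm n^{-1/5}$. Use the second half to estimate their expected sizes.

By the DKW and Hoeffding inequalities, all errors in miscoverage and size are at most $n^{-0.45}$, except with probability $O(e^{-n^{0.1}/A})$. We also have
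$$V(C^q)=j(\alpha)-\lambda(q-\alpha)+(c+o(1))(q-\alpha)^2.$$
Since $n^{-0.45}=o(n^{-2/5})$, first and second differences estimate $\lambda$ and $c$ with error $o(1)$ on the good event. Clip the resulting estimate of $\Gamma/\lambda$ to $[1/\log T,\log T]$, using $1$ if it is undefined.

Run Profile with this factor on the remaining $T-n$ rounds, starting with zero slack and no stored scores. For large $T$, every clipped value gives a valid schedule. For smaller $T$, use full sets throughout. The combined policy is feasible, because the pilot has no misses.

Condition on the pilot. On the good event, $L_t$ is within a factor $1+o(1)$ of its ideal value, so the estimates of Appendix B.4 change by such a factor. On the bad event, (9) and (11) bound the cost at every admissible time by $O(T^{1/3}\log^2T)$. That event contributes $o(1)$ in expectation. ∎

## F Proof of Proposition 1

**Upper bounds.** Take $\rho\propto(z(1-z))^{\beta+1}$ on $[0,1]$. This is a profile with $\mathbb E|\rho'/\rho|^\beta(Z)<\infty$. For large $\ell_{t-1}$ and $|d_t|\le1$, (4) and (7) give
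$$\mathbb Eg(C_t)\le A\big(\ell_{t-1}^{-\beta}+t^{-\beta/2}\big).$$
The schedule of Appendix B.3 yields $\mathcal R_T=O(\sum_{t\le T}t^{-\beta/2})$. The schedule $\ell_t=\min\{\nu t,t^{1/(1+\beta)}\}$ eventually has $|d_t|\le1$, because $\beta\ge1$. It yields $P_T=O(T^{1/(1+\beta)})$.

**Lower bounds.** We adapt Liu's window argument. The proof of his Lemma 6 shows that, for every feasible policy and $s+n\le T$,
$$\mathbb E\sum_{t=s+1}^{s+n}(\alpha-\bar q_t)_+\ge\frac v4\sqrt n-\mathbb EG_s,\qquad\bar q_t=\mathbb P(E_t=1\mid E_1,\dots,E_{t-1}).$$
By Jensen's inequality, a window with $\mathbb EG_s\le v\sqrt n/8$ contributes at least $c_-(v/8)^\beta n^{1-\beta/2}$ to $\sum_t\mathbb Eg(C_t)$. Taking $s=0$ and $n=T$ proves the terminal bound for $\beta<2$. For $\beta>2$, the first set is full, so $\mathcal R_T\ge\psi(0)>0$.

For $P_T$, take $n=\lceil(1+8P_T/(\lambda v))^2\rceil$. Every window qualifies, because $\mathbb EG_s\le P_T/\lambda$. If $n>T$, then $1+P_T\ge\sqrt T/A$, which suffices since $\beta\ge1$. Otherwise there are at least $T/(2n)$ disjoint windows, and so $P_T\ge Tn^{-\beta/2}/A$. This gives $(1+P_T)^{1+\beta}\ge T/A$. ∎
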